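# Paired-Data Thresholds for Convex Multi-view Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex regularizer for multi-view subspace learning can be used to fill in missing views. We ask how much paired data this requires when the regularizer may be any convex function chosen independently of the data and of which entries are missing. Each sample reveals both views with probability $p$, and otherwise one view chosen uniformly. We require exact recovery of every noiseless, incoherent matrix of rank at most $r$ whose views differ in strength by at most a factor $\rho>1$, with probability tending to one as the number of samples grows. At rank one, the optimal threshold for $p$ is $(\rho-1)/(\rho+1)$. As $r\to\infty$ it tends to $(\rho^2-1)/(\rho^2+1)$, which is the threshold of the single-view trace norm. Thus the trace norm can be beaten at rank one, but is optimal among all such regularizers in the large-rank limit. By comparison, two-stage regression succeeds for every $p>0$.

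## 1 Introduction

Data from several sources are often only partly matched. A collection may contain some captioned images, together with many images that lack text and many texts that lack images. If both sources depend on a shared low dimensional representation, the matched examples should allow the missing parts of the others to be synthesized.

White, Yu, Zhang and Schuurmans [1] showed that two-view subspace learning, with a separate constraint on each view's reconstruction model, is equivalent to loss minimization with a convex regularizer. After training on paired data, their method synthesized views more accurately than the single-view trace norm. They proposed global methods for semi-supervised problems as a next step. A direct way to include unpaired samples is to keep the regularizer and evaluate the loss on observed entries, as in multi-view matrix completion [2]. We study how far this approach can go when the regularizer is freely redesigned.

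Much is known about particular regularizers. The trace norm completes incoherent matrices from uniformly sampled entries [3], but can perform poorly under nonuniform sampling [4] or when a block is missing [5]. Weighted norms and local max norms address nonuniform sampling [4, 6], and algebraic conditions for multi-view completability appear in [7]. Results about entire families of regularizers concern other settings. Oymak et al. [8] bound the performance of combinations of given norms. Celentano and Montanari [9] establish barriers for convex penalties in regression with Gaussian design. Closest to our question, Traonmilin, Gribonval and Vaiter [10] prove that the trace norm is an optimal convex regularizer under criteria based on restricted isometry. These results do not determine a sampling threshold for missing views.

In this paper we determine the optimal fraction of paired samples for exact recovery of incoherent matrices, at rank one and in the large-rank limit. For example, suppose the views can differ in strength by a factor of two. At rank one the optimal fraction is $1/3$, whereas the trace norm needs $3/5$. As the rank grows, the optimal fraction tends to $3/5$. The lower bounds assume no symmetry, smoothness or tractability. They assume only that the regularizer is convex and is fixed before the data and the observation pattern are seen.

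**Notation:** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The Frobenius, spectral and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{\rm tr}$. Column $j$ of $H$ is $h_j$.

## 2 Background

Let $Z=[X;Y]\in\mathbb R^{(n+m)\times t}$ contain $t$ samples of two views. The regularizer of [1] is the least value of $\sum_i\|H_{i,:}\|$ over factorizations $Z=[A;B]H$ in which the columns of $A$ and $B$ have norms at most $\beta$ and $\gamma$, respectively. By [1, Section 3], it equals

$$
R_{\rm MSL}(Z)=\max_{0\le\eta\le1}\left\|\begin{bmatrix}\sqrt\eta\,X/\beta\\ \sqrt{1-\eta}\,Y/\gamma\end{bmatrix}\right\|_{\rm tr}.\tag{1}
$$

Fix $p\in(0,1)$ and put $u=(1-p)/2$. A random *pattern* $\tau$ assigns each sample independently to one of three sets $\mathcal I_x,\mathcal I_y,\mathcal I_p$, with probabilities $\pi_x=\pi_y=u$ and $\pi_p=p$. These samples reveal only the $x$-view, only the $y$-view, or both. Let $P_\tau$ set the hidden entries to zero. A real-valued convex function $R$ *recovers $Z$ from $\tau$* if $Z$ is the unique solution of

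$$
\min_{\hat Z}R(\hat Z)\quad\text{s.t.}\quad P_\tau\hat Z=P_\tau Z.\tag{2}
$$

If $Z$ uniquely minimizes $L(P_\tau\hat Z;P_\tau Z)+\alpha R(\hat Z)$ for some loss $L$ and some $\alpha>0$, then it uniquely solves (2). Our lower bounds therefore cover penalized formulations too.

Fix $\rho>1$, $\mu>1$ and $n,m\ge r$. Let $\mathcal M_r$ consist of the matrices of rank $r_0\in\{1,\dots,r\}$ with the following two properties.

* **Balance:** every vector $[x;y]$ in the column space satisfies $\rho^{-1}\|x\|\le\|y\|\le\rho\|x\|$.
* **Incoherence:** if $V\in\mathbb R^{t\times r_0}$ is an orthonormal basis of the row space, its rows $v_j'$ satisfy $\|v_j\|^2\le\mu r_0/t$.

Define the minimax failure probability and the optimal threshold by

$$
e_t(p,r)=\inf_{R\text{ convex}}\ \sup_{Z\in\mathcal M_r}\Pr(R\text{ does not recover }Z\text{ from }\tau),
\qquad
p_r^*=\inf\{p:\lim_{t\to\infty}e_t(p,r)=0\}.
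$$

The regularizer may depend on $n,m,t,r,\rho,\mu$ and $p$. Two values will be central:

$$
p_{\rm low}=\frac{\rho-1}{\rho+1},\qquad p_{\rm high}=\frac{\rho^2-1}{\rho^2+1}.
$$

We repeatedly use one concentration bound. Suppose $v_1,\dots,v_t$ have dimension at most $r$, with $S=\sum_jv_jv_j'\preceq I$ and $\|v_j\|^2\le\mu r/t$. Put $S_s=\sum_{j\in\mathcal I_s}v_jv_j'$ for $s\in\{x,y,p\}$. Independence gives

$$
\mathbb E\|S_s-\pi_sS\|_F^2\le\sum_j\|v_j\|^4\le\mu r^2/t.\tag{3}
$$

In particular, the observations contain enough information at every paired fraction.

**Proposition 1.** *For every fixed $p>0$, regression on the paired samples reconstructs any $Z\in\mathcal M_r$ with probability $1-O(1/t)$.*

*Proof.* By (3), $S_p$ is invertible with this probability. The paired columns then span the column space. By balance, a vector in that space is a linear function of either of its views. ∎

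## 3 Reformulation and Lower Bounds

To treat all regularizers at once, we reformulate failure as a property of a convex hull. Passing to hulls of model matrices is familiar from atomic norms [10, 11]. Here we choose the hull in advance and examine a point where $R$ is *largest*.

**Lemma 2.** *Let $\mathcal K$ be a compact convex set containing $0$, and let $Z=CH\ne0$ be an extreme point that maximizes $R$ on $\mathcal K$. Suppose $C\mathcal B\subseteq\mathcal K$, where $\mathcal B$ is a Frobenius ball with $H$ on its boundary and outer normal $D$ there. If some $H^*$ satisfies*

$$
P_\tau(CH^*)\in P_\tau\mathcal K,\qquad\langle D,H^*-H\rangle>0,
$$

*then $R$ does not recover $Z$ from $\tau$.*

*Proof.* The convex set $\mathcal F=\{F:P_\tau(CF)\in P_\tau\mathcal K\}$ contains $\mathcal B$ and $H^*$. For small $\epsilon>0$, the point $H-\epsilon(H^*-H)$ is interior to $\mathcal B$. Since $H$ lies strictly between this point and $H^*$, it is interior to $\mathcal F$. Hence $aH\in\mathcal F$ for some $a>1$.

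There is therefore $K\in\mathcal K$ with $P_\tau(K/a)=P_\tau Z$. We have $K/a\in\mathcal K$, so $R(K/a)\le R(Z)$. Also $K/a\ne Z$, since an extreme point cannot lie strictly between $0$ and $K$. ∎

We have no control over which extreme point $R$ selects, so all of them must be incoherent. Fix $1<\mu_0<\mu$ and define

$$
\mathcal H=\{H\in\mathbb R^{r\times t}:HH'\preceq tI,\ \|h_j\|^2\le\mu_0r\text{ for all }j\}.
$$

**Lemma 3.** *If $t(1-1/\mu_0)>r$, every extreme point of $\mathcal H$ satisfies $HH'=tI$.*

*Proof.* Since $\|H\|_F^2\le rt$, at most $t/\mu_0$ column constraints are tight. More than $r$ columns are slack, so some $\xi\ne0$ supported on them satisfies $H\xi=0$. If $v$ is an eigenvector of $HH'$ with eigenvalue below $t$, then $H\pm\epsilon v\xi'\in\mathcal H$ for small $\epsilon$. ∎

Call a pattern *$\zeta$-regular* for $H\in\mathcal H$ if

$$
\sum_{j\in\mathcal I_s}h_jh_j'\preceq(1+\zeta)^2\pi_stI\qquad(s=x,y,p).
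$$

For fixed $\zeta>0$, this has probability $1-O(1/t)$ by (3), uniformly in $H$.

Let $\mathcal C$ be a compact set of $(n+m)\times r$ matrices of rank $r$ with balanced column spaces. We say that $\mathcal C$ has *gains* $g_u>1>g_p$ if, for each $C\in\mathcal C$, there is an $r\times r$ matrix $M$ with the following property. For every $t$, $H\in\mathcal H$, $\zeta>0$ and $\zeta$-regular pattern $\tau$, the matrix $H^\tau$ with columns

$$
h_j^\tau=\begin{cases}(g_uI+M)h_j,&j\in\mathcal I_x,\\(g_uI-M)h_j,&j\in\mathcal I_y,\\g_ph_j,&j\in\mathcal I_p\end{cases}
\quad\text{satisfies}\quad
P_\tau(CH^\tau)\in(1+\zeta)P_\tau\operatorname{conv}(\mathcal C\mathcal H).\tag{4}
$$

Thus a mixture of models can enlarge the unpaired observations on average, at the cost of shrinking the paired ones. The two effects cancel at the paired fraction

$$
p_0=\frac{g_u-1}{g_u-g_p}.\tag{5}
$$

**Lemma 4.** *If such a set $\mathcal C$ exists and $p<p_0$, then $\liminf_t e_t(p,r)\ge\frac12(1-p/p_0)$.*

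*Proof.* Fix $p_1\in(p,p_0)$, so that $g=(1-p_1)g_u+p_1g_p>1$. Choose $\zeta>0$ with $(1+\zeta)^2<g$, and take $t$ large enough for Lemma 3. For $0<\delta\le\zeta$, let $\mathcal H_\delta$ be the set of matrices within Frobenius distance $\delta$ of $\mathcal H$. Put $\mathcal K=\operatorname{conv}(\mathcal C\mathcal H_\delta)$.

Any convex $R$ attains its maximum on $\mathcal K$ at an extreme point. This point has the form $Z=CH$ with $C\in\mathcal C$, and $H$ is extreme in $\mathcal H_\delta$ because $C$ is injective. Let $\bar H$ be the projection of $H$ onto $\mathcal H$. Then $H=\bar H+\delta D$ with $\|D\|_F=1$, and $\bar H$ maximizes $\langle D,\cdot\rangle$ on $\mathcal H$.

The point $\bar H$ is extreme in $\mathcal H$, since a segment through it would translate to a segment through $H$. By Lemma 3, $\bar H\bar H'=tI$, so its leverage scores $\bar h_j'(\bar H\bar H')^{-1}\bar h_j$ are at most $\mu_0r/t$. By compactness, we can choose $\delta$, independently of $R$, so that $H$ has rank $r$ and leverage scores at most $\mu r/t$. Hence $Z\in\mathcal M_r$. None of these choices depends on $\tau$.

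Put $\lambda_j=d_j'\bar h_j$ and $\Lambda=\sum_j\lambda_j$. Setting a column to zero preserves membership in $\mathcal H$, so $\lambda_j\ge0$. Since $D\in\mathcal H$, we also have $\Lambda\ge1$. The random variable $\phi=\sum_{j\in\mathcal I_p}\lambda_j/\Lambda$ has mean $p$. By Markov's inequality, the event

$$
\mathcal E=\{\phi\le p_1\text{ and }\tau\text{ is }\zeta\text{-regular for }\bar H\}
$$

has probability at least $1-p/p_1-O(1/t)$.

Let $\tilde\tau$ be $\tau$ with $\mathcal I_x$ and $\mathcal I_y$ exchanged. This exchange preserves probabilities and the event $\mathcal E$. On $\mathcal E$, the terms involving $M$ cancel in the average

$$
\tfrac12\langle D,\bar H^\tau+\bar H^{\tilde\tau}\rangle=\big((1-\phi)g_u+\phi g_p\big)\Lambda\ge g\Lambda.
$$

For at least one of the two patterns, say $\tau$, the matrix $H^*=\bar H^\tau/(1+\zeta)$ therefore satisfies

$$
\langle D,H^*\rangle>(1+\zeta)\Lambda\ge\Lambda+\delta=\langle D,H\rangle.
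$$

By (4), Lemma 2 applies with the ball of radius $\delta$ about $\bar H$. Recovery thus fails with probability at least $\Pr(\mathcal E)/2$. Let $t\to\infty$ and then $p_1\uparrow p_0$. ∎

It remains to construct models with good gains. Write

$$
\nu=\tfrac12(\rho+\rho^{-1}),\qquad\omega=\tfrac12(\rho-\rho^{-1}),\qquad\text{so that }\nu^2-\omega^2=1.
$$

Our constructions use only the first $r$ coordinates of each view.

**Lemma 5.** *For $r=1$, the set $\mathcal C=\{[\pm1;\pm\rho],[\pm\rho;\pm1]\}$, with all choices of signs, has gains for which $p_0=p_{\rm low}$.*

*Proof.* By changing signs and exchanging views, it suffices to treat $C=[1;\rho]$. Let $Z_1=[\rho;1]H$. Let $Z_2=[-1;\rho]H^\flat$, where $H^\flat$ is $H$ with its signs reversed on $\mathcal I_x$. Both matrices lie in $\mathcal C\mathcal H$. Their observed entries are the following multiples of those of $CH$.

| | $X$ on $\mathcal I_x$ | $Y$ on $\mathcal I_y$ | $X$ on $\mathcal I_p$ | $Y$ on $\mathcal I_p$ |
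|---|---|---|---|---|
| $Z_1$ | $\rho$ | $1/\rho$ | $\rho$ | $1/\rho$ |
| $Z_2$ | $1$ | $1$ | $-1$ | $1$ |

Since $\rho-\omega=\rho^{-1}+\omega$, the mixture $(Z_1+\omega Z_2)/(1+\omega)$ establishes (4) with

$$
g_u=\frac{\nu+\omega}{1+\omega},\qquad g_p=\frac{\rho^{-1}+\omega}{1+\omega},\qquad M=\frac{\omega}{1+\omega}.
$$

Hence $p_0=(\nu-1)/(\nu-\rho^{-1})=(\rho-1)/(\rho+1)$. ∎

At higher rank, factors that are strong in one view can be rotated toward factors that are strong in the other. The latent vectors can follow this motion by changing direction without growing in length, which yields a larger gain.

**Lemma 6.** *For $r=2k$, with $k$ sufficiently large in terms of $\rho$, there is a set $\mathcal C$ with gains for which $p_0=p_{\rm high}+O_\rho(k^{-1/3})$.*

The construction is in Appendix A. Since $\mathcal M_r$ contains the classes of smaller rank, Lemmas 4–6 give our lower bounds.

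**Theorem 7.** *For each $\rho>1$ there is a constant $c_\rho$ with the following property. Fix $\mu>1$ and $n,m\ge r\ge1$, and put*

$$
\bar p_r=\max\{p_{\rm low},\ p_{\rm high}-c_\rho r^{-1/3}\}.
$$

*For every $p<\bar p_r$,*

$$
\liminf_{t\to\infty}e_t(p,r)\ge\tfrac12\,(1-p/\bar p_r).
$$

## 4 Optimal Regularizers

We now match these bounds at both ends of the range of ranks. At large rank, the ordinary trace norm suffices.

**Proposition 8.** *If $p>p_{\rm high}$, there is $\zeta=\zeta(p,\rho)>0$ such that the trace norm recovers $Z\in\mathcal M_r$ whenever $\|S_s-\pi_sI\|_{\rm sp}\le\zeta$ for $s=x,y,p$. For fixed $r$, this event has probability $1-O(1/t)$, uniformly in $Z$.*

The proof uses a standard dual certificate and is given in Appendix B.

At rank one we can do better by changing both norms in the factorization of [1]. For $1<q\le2$ and $1/q+1/q^*=1$, define

$$
N_q([a;b])=(\|a\|^q+\|b\|^q)^{1/q},\qquad
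R_q(Z)=\min\Big\{\sum_iN_q(c_i)\|f_i\|_{q^*}:Z=\sum_ic_if_i'\Big\}.
$$

This is a decomposition norm in the sense of [12], and $R_2$ is the trace norm. The minimum is attained by Carathéodory's theorem.

**Proposition 9.** *If $p>(\rho^q-1)/(\rho^q+1)$, then $R_q$ recovers each $Z\in\mathcal M_1$ with probability $1-O(1/t)$, uniformly in $Z$.*

*Proof.* By homogeneity, take $Z=cf'$ with $c=[a;b]$ and $N_q(c)=\|f\|_{q^*}=1$. Put $\eta=\|a\|^q$. Balance and the assumption on $p$ give

$$
\min(\eta,1-\eta)\ge\frac1{1+\rho^q}>u.
$$

The weights $\lambda_j=|f_j|^{q^*}$ sum to one. Incoherence and the power mean inequality give $\lambda_j\le\mu^{q^*/2}/t$. Thus $\Lambda_s=\sum_{j\in\mathcal I_s}\lambda_j$ has mean $\pi_s$ and variance $O(1/t)$. With probability $1-O(1/t)$, we have $\Lambda_x<\eta$ and $\Lambda_y<1-\eta$. On this event,

$$
\theta=(\eta-\Lambda_x)/\Lambda_p\in(0,1).
$$

Set $\theta_j=1,0,\theta$ on $\mathcal I_x,\mathcal I_y,\mathcal I_p$, respectively. Let column $j$ of $G$ be

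$$
\operatorname{sign}(f_j)|f_j|^{q^*-1}\begin{bmatrix}\theta_j\,a/\|a\|^2\\(1-\theta_j)\,b/\|b\|^2\end{bmatrix}.
$$

Then $P_\tau G=G$ and $\langle G,Z\rangle=1$. For any $\tilde c=[\tilde a;\tilde b]$, put $z_1=a'\tilde a/\|a\|^2$ and $z_2=b'\tilde b/\|b\|^2$. Convexity and Cauchy–Schwarz give

$$
\begin{aligned}
\|G'\tilde c\|_q^q&=\Lambda_x|z_1|^q+\Lambda_y|z_2|^q+\Lambda_p|\theta z_1+(1-\theta)z_2|^q\\
&\le\eta|z_1|^q+(1-\eta)|z_2|^q\le N_q(\tilde c)^q.
\end{aligned}
$$

Equality throughout forces $z_1=z_2$ and $\tilde c=z_1c$.

Suppose $\hat Z$ is feasible in (2) and $R_q(\hat Z)\le R_q(Z)\le1$. An optimal decomposition of $\hat Z$ satisfies

$$
1=\langle G,\hat Z\rangle\le\sum_i\|G'c_i\|_q\|f_i\|_{q^*}\le R_q(\hat Z)\le1.
$$

Every nonzero term therefore has $c_i$ proportional to $c$, so $\hat Z=c\hat f'$ for some $\hat f$. Each sample reveals a view, and $a,b\ne0$. Hence $\hat f=f$. ∎

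Taking $q$ close to one and applying Theorem 7 and Proposition 8 yields the main result.

**Theorem 10.** *For $\rho>1$, $\mu>1$ and $n,m\ge r$,*

$$
p_1^*=\frac{\rho-1}{\rho+1},\qquad
\max\Big\{\frac{\rho-1}{\rho+1},\ \frac{\rho^2-1}{\rho^2+1}-c_\rho r^{-1/3}\Big\}\le p_r^*\le\frac{\rho^2-1}{\rho^2+1}.
$$

Since $p_{\rm high}<2p_{\rm low}$, this also determines $p_r^*$ within a factor of two at every rank.

## 5 Comparisons

We compare these thresholds with three existing approaches.

**Multi-view subspace learning.** When used in (2), the regularizer (1) needs the relative strength of the views to be known exactly.

**Proposition 11.** *Let $Z=[a;b]\mathbf 1'$ with $a,b\ne0$ and $\|a\|/\beta\ne\|b\|/\gamma$. If $\mathcal I_x$ and $\mathcal I_y$ are nonempty, then $Z$ does not solve (2) for $R_{\rm MSL}$. Consequently, for no $p<1$ does a choice of $\beta,\gamma$ recover all of $\mathcal M_1$ with probability tending to one.*

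*Proof.* Suppose $\|a\|/\beta>\|b\|/\gamma$, the other case being symmetric. Multiply the hidden entries of $X$ by $1-\epsilon$. Write the resulting views as $X/\beta=\hat af'$ and $Y/\gamma=\hat bg'$ with unit vectors $\hat a,\hat b$, and put $w=(\|f\|^2\|g\|^2-(f'g)^2)^{1/2}$. By (1),

$$
R_{\rm MSL}^2=\max_\eta\Big\{\eta\|f\|^2+(1-\eta)\|g\|^2+2w\sqrt{\eta(1-\eta)}\Big\}
=\lambda_{\max}\begin{bmatrix}\|f\|^2&w\\w&\|g\|^2\end{bmatrix}.
$$

We have $w=O(\epsilon)$, and $\|f\|>\|g\|$ at $\epsilon=0$. The eigenvalue is therefore $\|f\|^2+O(\epsilon^2)$. Since $\|f\|^2$ has negative derivative at zero, the modified matrix has a smaller regularizer for small $\epsilon>0$. ∎

This does not conflict with the synthesis experiments in [1], which learn the model from fully paired data and apply it afterward.

**Rotation-invariant regularizers.** The trace norm, the norm (1), and sums of trace norms of individual and stacked views all satisfy $R(ZO)=R(Z)$ for orthogonal $O$. This symmetry prevents the improvement at rank one.

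**Proposition 12.** *Let $p<p_{\rm high}$. Every convex $R$ with this symmetry fails on some $Z\in\mathcal M_1$ with probability $1-O(1/t)$.*

*Proof.* Take $\mathcal C$ from Lemma 5 and let $\mathcal K=\operatorname{conv}\{cf':c\in\mathcal C,\ \|f\|=\sqrt t\}$. All generators have the same Frobenius norm, so they are extreme. By invariance, $R$ is maximized on $\mathcal K$ at some $Z=c\mathbf 1'$. We treat $c=[1;\rho]$; the other cases differ only in signs and the names of the views.

Put $\hat u=|\mathcal I_x|/t$ and $\ell^2=\hat u\rho^2+(1-\hat u)\rho^{-2}$. Since $u>1/(1+\rho^2)$, we have $\ell>1$ with probability $1-O(1/t)$. Let $f_j=\rho/\ell$ on $\mathcal I_x$ and $f_j=1/(\rho\ell)$ elsewhere, so that $\|f\|=\sqrt t$. Take $Z_2$ as in Lemma 5 with $H=\mathbf 1'$, and put $\kappa=(1-\rho^{-2})/(2\ell)$.

The matrix $([\rho;1]f'+\kappa Z_2)/(1+\kappa)\in\mathcal K$ agrees on observed entries with $cH^*$, where

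$$
(1+\kappa)h_j^*=\begin{cases}\kappa+\rho^2/\ell,&j\in\mathcal I_x,\\ \kappa+\rho^{-2}/\ell,&\text{otherwise.}\end{cases}
$$

The entries of $H^*$ have mean $(\kappa+\ell)/(1+\kappa)>1$. Apply Lemma 2 with the ball of radius $\sqrt t$ about zero. ∎

Together with Proposition 8, this shows that the threshold of the trace norm is exactly $p_{\rm high}$ on every $\mathcal M_r$.

**Whitening.** Canonical correlation analysis whitens each view, a step present in [1, Proposition 1] but absent from the convex formulation developed there. Suppose we whiten each view by the pseudoinverse square root of its observed second-moment matrix. Write $Z=CV'$. A column-space vector $Cw$ then has squared view lengths

$$
w'(S_x+S_p)^{-1}w\qquad\text{and}\qquad w'(S_y+S_p)^{-1}w.
$$

By (3), their ratio tends to one in probability, uniformly in $w$. The row space is unchanged. The deterministic part of Proposition 8, with $\rho$ close to one, now gives recovery for every fixed $p>0$. Whitening escapes Theorem 7 because it depends on the observations. The theorem shows that no fixed convex regularizer can replace it.

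## 6 Conclusion

For exact recovery of balanced, incoherent two-view data, every convex regularizer fixed in advance needs a constant fraction of paired samples. We determined the optimal fraction at rank one, where a decomposition norm improves on the trace norm, and in the large-rank limit, where the possible improvement vanishes. The exact thresholds at fixed ranks $r\ge2$ remain open, as do the corresponding limits for approximate recovery. We have not addressed the cost of computing $R_q$. Convex programs built from the observations, such as the lifted relaxations of [13], lie outside the lower bound.

# Supplementary Material

## A Proof of Lemma 6

Let $A=\operatorname{diag}(\rho I_k,I_k)$ and $B=\operatorname{diag}(I_k,\rho I_k)$, and define

$$
\mathcal C=\{[O_1A;O_2B]:O_1,O_2\text{ orthogonal}\}.
$$

These models are balanced. Orthogonal transformations of the separate views preserve $\mathcal C$ and commute with $P_\tau$, so it suffices to verify (4) for $C=[A;B]$.

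Fix $H\in\mathcal H$ and a $\zeta$-regular pattern. Put $\epsilon=k^{-1/6}$, with $k$ large enough that $\nu\epsilon<1$. As in Lemma 5, we mix two matrices. The first enlarges the unpaired observations, and the second makes the paired views consistent.

### A.1 The first matrix

Let $Q$ be a uniformly random $k\times k$ orthogonal matrix, and set

$$
J=\begin{bmatrix}0&Q\\-Q'&0\end{bmatrix},\qquad
W=\begin{bmatrix}0&Q\\Q'&0\end{bmatrix},\qquad
E=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
$$

Then $J^2=-I$, $W^2=I$ and $JW=-WJ=E$. Also $A^{-1}JA=\nu J-\omega W$ and $B^{-1}JB=\nu J+\omega W$. Consequently

$$
\tilde C=[e^{\epsilon J}A;e^{\epsilon J}B]=[AL_-;BL_+]\in\mathcal C,
\qquad L_\pm=\cos\epsilon\,I+\sin\epsilon\,(\nu J\pm\omega W).
$$

Define the latent transformations

$$
T_\pm=e^{-\nu\epsilon J}\big(\cos(\omega\epsilon)I\pm\sin(\omega\epsilon)W\big),\qquad T_0=e^{-\epsilon J/\rho}.
$$

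The matrix $T_0$ is orthogonal, and

$$
T_+T_+'+T_-T_-'=2I,\qquad\|T_\pm h\|^2=\|h\|^2\pm\sin(2\omega\epsilon)\,h'Wh.\tag{6}
$$

A slight damping keeps columns from growing. Put $z_j=\omega\epsilon|h_j'Wh_j|/\|h_j\|^2\in[0,1]$, with $z_j=0$ if $h_j=0$. For $h=[h_+;h_-]$,

$$
\mathbb E|h'Wh|=2\,\mathbb E|h_+'Qh_-|\le\frac{2\|h_+\|\|h_-\|}{\sqrt k}\le\frac{\|h\|^2}{\sqrt k}.
$$

Thus $\mathbb E(1-z_j)\ge\chi:=1-\omega\epsilon/\sqrt k>0$. Let $\chi_j=\chi(1-z_j)/\mathbb E(1-z_j)$. Then $0\le\chi_j\le1-z_j$, $\mathbb E\chi_j=\chi$, and $\chi_j$ is unchanged when $Q$ is replaced by $-Q$. Define

$$
\tilde h_j=\begin{cases}\chi_jT_-h_j,&j\in\mathcal I_x,\\ \chi_jT_+h_j,&j\in\mathcal I_y,\\T_0h_j,&j\in\mathcal I_p.\end{cases}
$$

Since $(1-z)^2(1+2z)\le1$ on $[0,1]$, equation (6) gives $\|\tilde h_j\|\le\|h_j\|$. Regularity and (6) also give

$$
\tilde H\tilde H'\preceq(1+\zeta)^2t\,(uT_-T_-'+uT_+T_+'+pI)=(1+\zeta)^2tI.
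$$

Hence $\tilde H\in(1+\zeta)\mathcal H$ for every $Q$, and

$$
Z_1:=\mathbb E[\tilde C\tilde H]\in(1+\zeta)\operatorname{conv}(\mathcal C\mathcal H).
$$

To compute its observed entries, write $(c_i,s_i)$, for $i=0,1,2,3$, for the cosine and sine of $\epsilon,\nu\epsilon,\omega\epsilon,\epsilon/\rho$, respectively. Terms odd in $Q$ have zero expectation, including after multiplication by $\chi_j$. Expanding the products gives

$$
\mathbb E[\chi_jL_\pm T_\pm]=\chi(aI\pm bE),\qquad\mathbb E[L_\pm T_0]=dI\pm\kappa E,\tag{7}
$$

where

$$
\begin{aligned}
a&=(c_0c_1+\nu s_0s_1)c_2+\omega s_0c_1s_2,& d&=c_0c_3+\nu s_0s_3,\\
b&=(\nu s_0c_1-c_0s_1)s_2+\omega s_0s_1c_2,&\kappa&=\omega s_0s_3>0.
\end{aligned}
$$

### A.2 The second matrix and the gains

By (7), a paired column of $Z_1$ equals $[A(dI-\kappa E)h_j;\,B(dI+\kappa E)h_j]$. To cancel the terms in $E$, let $Z_2=[EA;-EB]H^\flat$, where $h_j^\flat$ equals $Eh_j$, $-Eh_j$ and $h_j$ on $\mathcal I_x$, $\mathcal I_y$ and $\mathcal I_p$, respectively. Regularity gives $H^\flat\in(1+\zeta)\mathcal H$, so $Z_2\in(1+\zeta)\mathcal C\mathcal H$.

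Since $E$ commutes with $A$ and $B$, the observed unpaired entries of $Z_2$ equal those of $CH$, and its paired columns are $[AEh_j;-BEh_j]$. The mixture $(Z_1+\kappa Z_2)/(1+\kappa)$ therefore establishes (4) with

$$
g_u=\frac{\chi a+\kappa}{1+\kappa},\qquad g_p=\frac d{1+\kappa},\qquad M=-\frac{\chi b}{1+\kappa}E.
$$

Using $\nu^2-\omega^2=1$ and $\nu-\omega=1/\rho$, Taylor expansion gives

$$
\begin{aligned}
(1+\kappa)(g_u-1)&=\chi a-1=\omega^2\epsilon^2+O_\rho(\epsilon^4+\epsilon/\sqrt k),\\
(1+\kappa)(1-g_p)&=1-c_0c_3-s_0s_3/\rho=\tfrac12(1-\rho^{-2})\epsilon^2+O_\rho(\epsilon^4).
\end{aligned}
$$

Our choice of $\epsilon$ makes $\epsilon/\sqrt k=\epsilon^4$. For large $k$ we thus have $g_u>1>g_p$, and (5) becomes

$$
p_0=\frac{\omega^2}{\omega^2+\frac12(1-\rho^{-2})}+O_\rho(\epsilon^2)=\frac{\rho^2-1}{\rho^2+1}+O_\rho(k^{-1/3}).\qquad∎
$$

## B Proof of Proposition 8

Let $Z=U\Sigma V'$ be a thin singular value decomposition, and let $\mathcal T$ be the space of matrices $UF+NV'$. By [3, Lemma 3.1], $Z$ is the unique completion of minimum trace norm if the following hold.

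1. $P_\tau$ is injective on $\mathcal T$.
2. Some $G=UV'+G_\perp$ satisfies $P_\tau G=G$, $U'G_\perp=0$, $G_\perp V=0$ and $\|G_\perp\|_{\rm sp}<1$.

Take $\zeta<p$, so that $S_p$ is invertible. For the first condition, suppose $P_\tau(UF+NV')=0$. We may assume $U'N=0$ by absorbing a term into $F$. Each paired column gives $Nv_j=0$, hence $N=0$. Every column of $UF$ now has a zero view, so balance gives $UF=0$.

For the second condition, multiply $U$ and $V$ on the right by a common orthogonal matrix so that the upper block of $U$ has orthogonal columns. This preserves $UV'$ and the hypothesis on $S_s$. Column $i$ of $U$ is then $[\sqrt{\eta_i}\,a_i;\sqrt{1-\eta_i}\,b_i]$, where $(a_i)$ and $(b_i)$ are orthonormal families. Balance and $p>p_{\rm high}$ give

$$
\min(\eta_i,1-\eta_i)\ge\frac1{1+\rho^2}>u.\tag{8}
$$

Let $U_\perp$ have columns $[\sqrt{1-\eta_i}\,a_i;-\sqrt{\eta_i}\,b_i]$. They are orthonormal and orthogonal to $U$. Define

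$$
\Delta_x=\operatorname{diag}\sqrt{(1-\eta_i)/\eta_i},\qquad
\Delta_y=-\Delta_x^{-1},\qquad
\Delta_p=-(\Delta_xS_x+\Delta_yS_y)S_p^{-1}.
$$

Let column $j$ of $\Xi$ be $\Delta_sv_j$ for $j\in\mathcal I_s$, and put $G_\perp=U_\perp\Xi$. The choices of $\Delta_x$ and $\Delta_y$ make all hidden entries of $G$ vanish. The choice of $\Delta_p$ gives $\Xi V=\sum_s\Delta_sS_s=0$.

It remains to bound $\Xi\Xi'=\sum_s\Delta_sS_s\Delta_s'$. When $S_s=\pi_sI$, this matrix is diagonal with entries $\psi(\eta_i)$, where

$$
\psi(\eta)=u\Big(\frac1{\eta(1-\eta)}-2\Big)+\frac{u^2}{p}\Big(\frac1{\eta(1-\eta)}-4\Big).
$$

Substituting $p=1-2u$ gives $\psi(u)=1$. The function $\psi$ is symmetric about $1/2$ and strictly decreasing on $(0,1/2]$. By (8), all entries are at most $\psi(1/(1+\rho^2))<1$.

Since $\|\Delta_x\|_{\rm sp},\|\Delta_y\|_{\rm sp}\le\rho$, the bound $\|\Xi\|_{\rm sp}<1$ persists when each $S_s$ is within a sufficiently small $\zeta(p,\rho)$ of $\pi_sI$. The probability statement follows from (3). ∎
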